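\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Near-Optimal Complexity of Sequential Monte Carlo on Multimodal
Target Distributions without Bounded Density Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite sample bounds for sequential Monte Carlo (SMC) on multimodal targets
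rest on a uniform bound for the ratio of adjacent densities. We show that
overlap of adjacent distributions is enough, provided that resampling is done
in stages along Markov chain paths of doubling length. With $V$ distributions,
overlap $\delta$, local spectral gap $\lambda$ and mode imbalance $\kappa$, the
sampler attains mean squared error $\epsilon^2$ in
$\Ot(\kappa V^2/(\delta\lambda\epsilon^2))$ Markov transitions. It needs
neither the modes nor the normalizing constants, and the kernels may cross
between modes. We prove a lower bound that matches this in all five parameters,
up to logarithms, and holds for every algorithm with the same access to the
problem, even when the density ratios are bounded by $1/\delta$. Finally, we
show that ordinary resampling admits no bound in terms of overlap, which
answers a question of Mathews and Schmidler.
\end{abstract}

\section{Introduction}

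Expectations under a distribution $\pi$ with several well-separated modes are
needed throughout Bayesian inference and statistical physics. They are hard to
compute by Markov chain Monte Carlo (MCMC), since a single chain seldom moves
between modes. Sequential Monte Carlo (SMC) samplers \cite{chopin,ddj} approach
$\pi$ through a sequence $\mu_0,\dots,\mu_V=\pi$. They alternate importance
resampling, which adjusts the mass of each mode, with Markov transitions, which
only have to equilibrate within modes. Parallel tempering (PT) \cite{geyer} and
simulated tempering (ST) \cite{marinari} use the same sequence inside one
Markov chain.

Error bounds for SMC under local mixing go back to Schweizer \cite{schweizer}
and Paulin, Jasra and Thiery \cite{paulin}. Mathews and Schmidler \cite{ms}
consider kernels confined to the cells of a partition. If
$\mu_v/\mu_{v-1}\le ZW$, every cell has mass at least $\mu^\star$, and $\tau$
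bounds the local mixing times, their main theorem gives error $\epsilon$ with
probability $3/4$ after
\begin{equation}\label{eq:ms}
\Ot\left(\frac{V^3(ZW)^2\,\tau}{(\mu^\star)^2\,\epsilon^2}\right)
\end{equation}
transitions, where $\Ot$ hides logarithmic factors. Lee and Santana-Gijzen
\cite{lsg} allow the kernels to cross between the $p$ components of a mixture.
With local log-Sobolev constant $C^\star$, their bound on the running time is
at least of order $V^2p\,(ZW)^8C^\star/(\mu^\star\epsilon^2)$. Han, Iyer and
Slep\v{c}ev \cite{his} treat Langevin dynamics in double-well potentials, with
order $V^2/\epsilon^2$ particles. When the kernels mix globally, the bound $ZW$
can be relaxed to a bound on $\chi^2$-divergences \cite{mms,lcv}.

These results need the importance weights to be bounded, or at least to have
bounded variance. The conditions of Woodard, Schmidler and Huber \cite{wsh} for
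rapid mixing of PT and ST ask much less of adjacent distributions, namely that
they overlap on each mode. Mathews and Schmidler \cite[Section 6]{ms} ask
whether this difference belongs to the algorithms or only to the proofs.
Relaxing the bound on density ratios is also left open in \cite{lsg}.

We show that the difference is real for ordinary resampling, and that a change
to the resampling step removes it. We study a family of samplers indexed by a
path length $m$, in which $m=1$ is the algorithm of \cite{ms}. For suitable
$m$, mean squared error $\epsilon^2$ is reached after
\begin{equation}\label{eq:ours}
\Ot\left(\frac{\kappa V^2}{\delta\lambda\,\epsilon^2}\right)
\end{equation}
transitions (Theorem~\ref{thm:main}). Here $\delta$ is the overlap, $1/\lambda$
is the local relaxation time or the local mixing time, and
$\kappa\le1/\mu^\star$ measures the imbalance of the modes. The importance
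weights may have infinite variance. When they are bounded we can take
$\delta=1/(ZW)$, so \eqref{eq:ours} also improves on the bounds of
\cite{ms,lsg} under their own hypotheses. Theorem~\ref{thm:lower} shows that
\eqref{eq:ours} is optimal up to logarithms among all algorithms that reach the
problem through $\mu_0$, the unnormalized densities and the kernels.

The construction draws on several earlier ideas. That overlap suffices for
estimating a ratio of normalizing constants is the principle of Bennett's
method \cite{bennett}. The closest precursor of our sampler is Neal's linked
importance sampling \cite{lis}: the total weight that we give to a path is the
weight of that method when the bridge density is the preceding density. It is
also an instance of the balance heuristic \cite{veach}. Doubling a path in a
random direction comes from slice sampling \cite{slice} and the No-U-Turn
sampler \cite{nuts}, and keeping all states of a path as particles comes from
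waste-free SMC \cite{dau}. Our contributions are the halving of the population
at each doubling, which makes the cost linear in $1/\delta$, an analysis that
needs no second moments of the weights, and the lower bound.

Section~\ref{sec:setup} defines the sampler and the assumptions, and
Section~\ref{sec:approach} describes the argument. The two theorems are stated
and proved in Section~\ref{sec:results}. Section~\ref{sec:apps} treats
log-concave mixtures and the mean field Ising model, Section~\ref{sec:compare}
makes the comparison with tempering, and Section~\ref{sec:conclusion} lists
what remains open. Three concentration lemmas are proved in the Appendix.

\section{Problem Setup}\label{sec:setup}

Let $\mu_0,\dots,\mu_V=\pi$ be distributions on $\X$ with densities
$\mu_v(x)=q_v(x)/z_v$ relative to a measure $\rho$. We can evaluate the $q_v$
and sample from $\mu_0$, but the $z_v$ are unknown. We write $\mu(g)$ for
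$\int g\,d\mu$ and $\iota_x$ for the unit mass at $x$. A ratio with zero
denominator is defined to be zero.

\subsection{Sequential Monte Carlo with path doubling}\label{sec:smc}

Let $K_v$ be a $\mu_v$-invariant Markov kernel and let $P_v=K_v^t$. Its time
reversal $P_v^*$ is defined by
$\mu_v(dx)P_v(x,dx')=\mu_v(dx')P_v^*(x',dx)$. If $K_v$ is reversible then
$P_v^*=P_v$. Otherwise we assume, when $m>1$, that $P_v^*$ can be simulated at
the same cost as $P_v$. For a state $x$ and a path $y=(y_1,\dots,y_n)$ put
\[
w_v(x)=\frac{q_v(x)}{q_{v-1}(x)},\qquad
R_v(y)=\sum_{i=1}^n\frac{q_{v-1}(y_i)}{q_v(y_i)} .
\]
To \emph{double} $y$ we toss a fair coin. On heads we append $n$ states by
running $P_v$ from $y_n$, and on tails we prepend $n$ states by running $P_v^*$
from $y_1$. The resulting path $y'$ receives the weight
\[
G_v(y,y')=\frac{2R_v(y)}{R_v(y')}\in[0,2].
\]
To \emph{resample} $n$ paths from a weighted collection means to draw them
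independently with probabilities proportional to the weights. Fix $m=2^L$ and a
multiple $N$ of $m$. The sampler is as follows.
\begin{enumerate}
\item Draw $X_0^1,\dots,X_0^N$ independently from $\mu_0$.
\item For $v=1,\dots,V$:
\begin{enumerate}
\item Form the collection of the $N$ one-state paths $X_{v-1}^i$, with weights
$w_v(X_{v-1}^i)$.
\item For $\ell=1,\dots,L$, resample $N/2^{\ell-1}$ paths and double each of
them independently. The doubled paths, with weights $G_v$, replace the
collection.
\item Resample $N/m$ paths, and call their $N$ states
$\tilde X_v^1,\dots,\tilde X_v^N$.
\item Draw $X_v^i\sim P_v(\tilde X_v^i,\cdot)$ independently for
$i=1,\dots,N$.
\end{enumerate}
\end{enumerate}
We estimate $\pi(f)$ by $\hat f=N^{-1}\sum_if(X_V^i)$. We estimate $z_V/z_0$ by
the product $\hat Z$ of the average weights of the $V(L+1)$ collections. If all
weights in some collection vanish, we stop and put $\hat f=\hat Z=0$.

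Each round of step 2(b) uses exactly $N$ transitions of $P_v$ or $P_v^*$. The
total cost is therefore $NV(L+1)t$ Markov transitions. For $m=1$ step 2(b) is
empty and we have the usual SMC sampler.

\subsection{Modes and overlap}

As in \cite{lsg}, the modes are the components of finite mixtures
\[
\mu_v=\sum_ja_{v,j}\,\mu_{v,j},\qquad v=1,\dots,V,\qquad
\mu^\star=\min_{v,j}a_{v,j}>0 .
\]
The components may overlap and may change with $v$. The algorithm does not use
them. The setting of \cite{ms}, which we call \emph{restricted}, is the case in
which there is one partition $\A=\{A_1,\dots,A_p\}$ such that $\mu_{v,j}$ is
the conditional law $\mu_{v|A_j}$ and $K_v(x,A_j)=1$ for $x\in A_j$. The
\emph{imbalance} $\kappa$ is any number with
\begin{equation}\label{eq:kappa}
\kappa\ge\max_{v,j}\frac{\pi(A_j)}{\mu_v(A_j)}\quad
\text{in the restricted setting},\qquad
\kappa\ge\frac1{\mu^\star}\quad\text{otherwise}.
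\end{equation}
In both cases $\kappa\ge1$, and $\kappa=1/\mu^\star$ is always allowed.

\begin{assump}[Overlap]\label{a:overlap}
There is $\delta\in(0,1]$ such that
$\mu_{v,j}\big(\min\{1,\mu_{v-1}/\mu_v\}\big)\ge\delta$ for all $v\ge1$ and all
$j$.
\end{assump}

If $\mu_v/\mu_{v-1}\le ZW$, this holds with $\delta=1/(ZW)$. When the modes are
the cells of a partition, it also holds with $\delta=\delta(\A)$, where
\[
\delta(\A)=\min_{v,j}
\frac{\int_{A_j}\min\{\mu_{v-1},\mu_v\}\,d\rho}
{\max\{\mu_{v-1}(A_j),\mu_v(A_j)\}},\qquad
\gamma(\A)=\min_j\prod_{v=1}^V
\min\left\{1,\frac{\mu_{v-1}(A_j)}{\mu_v(A_j)}\right\}
\]
are the overlap and the persistence that appear in the bounds of \cite{wsh}.
Telescoping gives
\begin{equation}\label{eq:persist}
\mu_v(A_j)\ge\gamma(\A)\,\pi(A_j),
\end{equation}
so in the restricted setting we may take $\kappa=1/\gamma(\A)$.

\subsection{Mixing times}

In the restricted setting, let $\tau_{v,j}(\eta,M)$ be the least $t$ such that
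$\|\xi K_v^t-\mu_{v|A_j}\|_{\rm TV}\le\eta$ for all probability measures
$\xi\le M\mu_{v|A_j}$. This is the warm mixing time used in \cite{ms}.

\begin{assump}[Local mixing]\label{a:mix}
One of the following holds.
\begin{enumerate}
\item[(a)] Each $P_v$ is reversible, and there is $\lambda\in(0,1]$ such that
for all $v$ and all $g\in L^2(\mu_v)$,
\begin{equation}\label{eq:poincare}
\langle g,(I-P_v)g\rangle_{\mu_v}\ge
\lambda\sum_ja_{v,j}\Var_{\mu_{v,j}}(g).
\end{equation}
\item[(b)] The setting is restricted and $t\ge\max_{v,j}\tau_{v,j}(\eta,2)$. In
this case we put $\lambda=1$.
\end{enumerate}
\end{assump}

Suppose that $K_v$ is reversible and that its restriction to each cell of a
partition, obtained by rejecting moves out of the cell, has spectral gap at
least $\lambda$. Then (a) holds for $K_v$ itself with $t=1$, since transitions
between cells only add to the Dirichlet form.

Case (a) also covers the reversible semigroups $P_v=e^{t\mathcal L}$ of
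\cite{lsg}. Write $\mathcal D(g)$ for the sum in \eqref{eq:poincare}. Their
log-Sobolev hypothesis implies
$\mathcal D(g)\le C^\star\langle g,-\mathcal Lg\rangle$, and always
$\mathcal D(g)\le\|g\|^2$. Take $t=C^\star$ and write $g=g_1+g_2$, where $g_1$
is the spectral projection of $g$ onto $\{-\mathcal L\le1/t\}$. Then
\[
\mathcal D(g)\le2\mathcal D(g_1)+2\mathcal D(g_2)
\le2\langle g,\min\{-t\mathcal L,1\}g\rangle
\le4\langle g,(I-P_v)g\rangle ,
\]
which is (a) with $\lambda=1/4$.

\subsection{Weighted particle measures}\label{sec:measures}

Let $\Pi_{v,n}$ be the law of $n$ consecutive states of the stationary
$P_v$-chain. Put $\bar w_v=(z_{v-1}/z_v)w_v$, $\bar R_v=(z_v/z_{v-1})R_v$ and
$\bar w_{V+1}=1$. Note that $G_v$ is unchanged when $R_v$ is replaced by
$\bar R_v$.

Let $\nu_{v,\ell}$ be the measure carried by the collection present after
$\ell$ doublings at level $v$. Its atoms are proportional to the weights. Its
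total mass is $z_0/z_v$ times the product of the average weights of all
collections up to and including this one. Finally let
\[
\nu_{V+1,0}=\frac{z_0\hat Z}{z_V}\cdot\frac1N\sum_{i=1}^N\iota_{X_V^i}.
\]
If the algorithm stops early, all later measures are zero.

Each of these measures is obtained from its predecessor $\nu$ in the same way.
We draw $n$ parents independently from $\nu/\nu(1)$, let each parent
independently produce a random measure $\Theta^i$, and form
\begin{equation}\label{eq:step}
\nu'=\frac{\nu(1)}n\sum_{i=1}^n\Theta^i .
\end{equation}
There are three kinds of step.
\begin{enumerate}
\item[(I)] From a unit mass at a dummy state to $\nu_{1,0}$. Here $n=N$ and
$\Theta=\bar w_1(x)\iota_x$ with $x\sim\mu_0$.
\item[(D)] From $\nu_{v,\ell-1}$ to $\nu_{v,\ell}$. Here $n=N/2^{\ell-1}$, and
a parent $y$ produces $\Theta=G_v(y,y')\iota_{y'}$.
\item[(M)] From $\nu_{v,L}$ to $\nu_{v+1,0}$. Here $n=N/m$, and a parent $y$
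produces $\Theta=m^{-1}\sum_{i=1}^m\bar w_{v+1}(x_i)\iota_{x_i}$ with
independent $x_i\sim P_v(y_i,\cdot)$.
\end{enumerate}

\section{Approach}\label{sec:approach}

Follow a particle $x$ with $w_v(x)>0$ through $L$ doublings
$x=y^0,y^1,\dots,y^L$. Its weights telescope:
\begin{equation}\label{eq:harmonic}
\bar w_v(x)\prod_{\ell=1}^LG_v(y^{\ell-1},y^\ell)=\frac m{\bar R_v(y^L)} .
\end{equation}
The right side is the harmonic mean of the normalized importance weights along
the path. It is of order at most $1/\delta$ once the path has spent a typical
amount of time in the overlap of $\mu_{v-1}$ and $\mu_v$, however large the
individual weights are. A path of length $m\approx1/(\delta\lambda)$ does so in
every mode. Growing such a path from every particle would multiply the cost by
$m$. Halving the population at each doubling avoids this, and since $G_v\le2$,
each round adds only order $\kappa m/N$ to the variance.

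The usual analysis propagates $f$ backwards through the algorithm and bounds
second moments \cite{delmoral,schweizer,lsg}. Here those moments can be
infinite. We therefore discard, during the backward propagation, the paths on
which the harmonic mean or the propagated function is unusually large. Local
mixing shows that little mass is lost, and the functions that remain are
bounded uniformly in $V$. It remains to handle the total mass of the particle
system, which can be heavy tailed. Lemma~\ref{lem:prop} in the Appendix bounds
the error in a way that uses only its expectation.

\section{Results}\label{sec:results}

We first state the upper and lower bounds. The lemmas needed for the upper
bound follow in Sections~\ref{sec:paths} and~\ref{sec:induction}.

\begin{theorem}\label{thm:main}
Let $|f|\le1$ and $\epsilon\in(0,1)$. Suppose that
Assumptions~\ref{a:overlap} and~\ref{a:mix} hold, with
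$\eta\le\delta^2\epsilon^2/(36864\,\kappa V)$ in case (b). Choose
\begin{enumerate}
\item $\displaystyle m=2^L\ge\frac{16}{\delta\lambda}
\log\frac{1536\,\kappa V}{\delta\epsilon^2}$,
\item $\displaystyle N\ge\frac{128\,\kappa V\,m(L+2)}{\epsilon^2}$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\E\big(\hat f-\pi(f)\big)^2\le\epsilon^2,\qquad
\E\min\Big\{1,\Big(\frac{z_0\hat Z}{z_V}-1\Big)^2\Big\}\le\frac{\epsilon^2}8 .
\end{equation}
If case (b) holds and $\mu_v\le\mu_{v-1}/\delta$ for all $v$, then
\eqref{eq:main} also holds with $m=1$ and
$N\ge384\,\kappa V/(\delta\epsilon^2)$.
\end{theorem}

With the smallest $m$ and $N$ allowed by conditions 1 and 2, the number of
Markov transitions is
\[
NV(L+1)t=\mathcal O\left(\frac{\kappa V^2\,t}{\delta\lambda\,\epsilon^2}
\log^3\frac{2\kappa V}{\delta\lambda\epsilon}\right).
\]
By Chebyshev's inequality the error is at most $2\epsilon$ with probability
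$3/4$. The median of $\mathcal O(\log(1/\alpha))$ independent runs raises this
probability to $1-\alpha$.

\begin{remark}
The last sentence of the theorem is included to show that it contains
\cite[Theorem 1]{ms}. The values of $N$ and $t$ required there meet our
conditions with $m=1$, $\delta=1/(ZW)$, $\kappa=1/\mu^\star$ and accuracy
$7\epsilon/15$. For $\epsilon<1/2$, the multiple of $\pi(f)$ at which that
theorem is centered lies within $\epsilon/15$ of $\pi(f)$.
\end{remark}

\begin{remark}
Suppose there is one mode, the spectral gap is $\lambda$, and
$\chi^2(\mu_v\,|\,\mu_{v-1})\le1$. Then we may take $\kappa=1$ and
$\delta=1/2$, and $\hat Z$ has relative error $\epsilon$ with probability $3/4$
after $\Ot(V^2/(\lambda\epsilon^2))$ transitions. The bound for waste-free SMC
under these hypotheses is $\mathcal O(V^3/(\lambda\epsilon^2))$
\cite[Theorem 3.5]{lcv}. For expectations under a single mode, the bounds of
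\cite{mms,lcv} are linear in $V$ and so are better than ours.
\end{remark}

For the lower bound, an \emph{oracle call} is either one draw from $\mu_0$ or
one transition of some $K_v$ from a state chosen by the algorithm. The
algorithm may be randomized and adaptive. It knows the $q_v$, the partition and
$f$, but not the measure $\rho$.

\begin{theorem}\label{thm:lower}
Let $V$ be even, $2\le\kappa\le2^{V/2}$, $2^{-V/2}\le\lambda\le1$,
$0<\delta\le1/4$ and $0<\epsilon\le1/400$. There is a finite family of problems
in the restricted setting, with common $\X$, $\A$, $q_0,\dots,q_V$ and
$|f|\le1$, that has the following properties.
\begin{enumerate}
\item Every problem satisfies \eqref{eq:kappa}, Assumption~\ref{a:mix}(a) with
$t=1$, and $\mu_v\le\mu_{v-1}/\delta$. In particular it satisfies
Assumption~\ref{a:overlap}.
\item If an algorithm makes at most $n$ oracle calls and estimates $\pi(f)$
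with mean squared error at most $\epsilon^2$ on every problem, then
\[
n\ge10^{-7}\,\frac{\kappa V^2}{\delta\lambda\,\epsilon^2\log^2\kappa}.
\]
\end{enumerate}
\end{theorem}

\subsection{Results for Stationary Paths}\label{sec:paths}

The first lemma shows that the doubling weights have the right mean. We write
$\E_y$ for expectation over doublings that start from $y$.

\begin{lemma}\label{lem:double}
For every $F\ge0$ on $\X^{2n}$,
\begin{equation}\label{eq:double}
\int\Pi_{v,n}(dy)\,\E_y\big[G_v(y,y')F(y')\big]
=\Pi_{v,2n}\big(F\,\1_{\{R_v>0\}}\big).
\end{equation}
Consequently $\E\nu_{v,\ell}\le\Pi_{v,2^\ell}$ and $\E\nu_{V+1,0}\le\pi$ as
measures.
\end{lemma}

\begin{proof}
Let $y\sim\Pi_{v,n}$. For either outcome of the coin, $y'$ has law
$\Pi_{v,2n}$. The path $y$ is the left half $y'_-$ of $y'$ for one outcome, and
the right half $y'_+$ for the other. So the left side of \eqref{eq:double} is
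\[
\int\Pi_{v,2n}(dy')\,F(y')\,\frac{R_v(y'_-)+R_v(y'_+)}{R_v(y')},
\]
and the fraction equals $\1_{\{R_v(y')>0\}}$. Next, for $F\ge0$ on $\X$,
\begin{equation}\label{eq:first}
\mu_{v-1}(\bar w_vF)=\mu_v\big(F\,\1_{\{R_v>0\}}\big).
\end{equation}
In \eqref{eq:step} we have
$\E[\nu'\mid\nu]=\int\nu(d\xi)\,\E[\Theta\mid\text{parent }\xi]$. The last
claim now follows by induction over the steps. We use \eqref{eq:first} for (I),
\eqref{eq:double} for (D), and the invariance of $\mu_v$ followed by
\eqref{eq:first} for (M).
\end{proof}

Until the end of Section~\ref{sec:proofmain} we assume the hypotheses of
Theorem~\ref{thm:main}. Put $B=4/\delta$, except in the case $m=1$ of its last
sentence, where we put $B=1/\delta$. Let
\[
\zeta=\frac{\epsilon^2}{192\,\kappa BV}.
\]
The second lemma is the only place where overlap and local mixing are used.

\begin{lemma}\label{lem:bad}
Let $0\le\varphi\le4\kappa B$ satisfy $\mu_{v,j}(P_v\varphi)\le\kappa$ for all
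$j$. Put $\psi(y)=m^{-1}\sum_{i=1}^mP_v\varphi(y_i)$, and call $y\in\X^m$
\emph{good} if
\[
\psi(y)\le4\kappa\qquad\text{and}\qquad\bar R_v(y)\ge m/B .
\]
Then $\Pi_{v,m}(y\text{ is not good})\le\zeta$.
\end{lemma}

\begin{proof}
Let $g_0=\min\{1,\mu_{v-1}/\mu_v\}$. If the second condition fails, then the
average of $g_0$ along $y$ is less than $1/B$.

Suppose first that $B=4/\delta$. Then $\zeta=\delta\epsilon^2/(768\kappa V)$,
and the choice of $m$ gives $e^{-\lambda m\delta/16}\le\zeta/2$.

In case (a) we apply Lemma~\ref{lem:chernoff} twice. Its first part, with
$g=P_v\varphi/(4\kappa B)$ and $b=1/(4B)=\delta/16$, shows that $\psi>4\kappa$
has probability at most $e^{-\lambda m\delta/16}$. Its second part, with
$g=g_0$ and $b=\delta$, shows that the second condition fails with probability
at most $e^{-\lambda m\delta/4}$. The sum is at most $\zeta$.

In case (b) a stationary path stays in one cell, so we condition on that cell
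$A_j$. By Lemma~\ref{lem:warm} applied to $\varphi/(4\kappa B)$, we have
$\E|\psi-\mu_{v,j}(\varphi)|\le8\kappa B\eta$. Since
$\mu_{v,j}(\varphi)=\mu_{v,j}(P_v\varphi)\le\kappa$, Markov's inequality gives
$\Prob(\psi>4\kappa)\le3B\eta$. By Lemma~\ref{lem:warm} applied to $g_0$, the
second condition fails with probability at most $e^{-m\delta/4}+10\eta/\delta$.
The sum is at most $\zeta/2+6B\eta\le\zeta$.

Finally suppose that $m=1$ and $B=1/\delta$. The second condition holds almost
surely, because $\mu_v\le\mu_{v-1}/\delta$. As in case (b), the first fails
with probability at most $3B\eta\le\zeta$.
\end{proof}

\subsection{Induction Argument}\label{sec:induction}

Fix $f$ with $0\le f\le1$ and put $\varphi_V=f$. For $v=V,\dots,1$, let
$\psi_v$ and the good paths be defined from $\varphi_v$ as in
Lemma~\ref{lem:bad}, and set
\begin{align*}
h_{v,L}(y)&=\psi_v(y)\,\1_{\{y\text{ good}\}},\\
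h_{v,\ell-1}(y)&=\E_y\big[G_v(y,y')\,h_{v,\ell}(y')\big],
\qquad\ell=L,\dots,1,\\
\varphi_{v-1}(x)&=\bar w_v(x)\,h_{v,0}(x).
\end{align*}

\begin{lemma}\label{lem:back}
For all $v$ and $\ell$ we have $0\le h_{v,\ell}\le4\kappa\,2^{L-\ell}$ and
$0\le\varphi_v\le4\kappa B$. Moreover,
\[
0\le\pi(f)-\mu_0(\varphi_0)\le\epsilon^2/48 .
\]
\end{lemma}

\begin{proof}
The bound on $h_{v,\ell}$ follows from $h_{v,L}\le4\kappa$ and $G_v\le2$.
Clearly $\varphi_V\le4\kappa B$. If $w_v(x)=0$ then $\varphi_{v-1}(x)=0$.
Otherwise \eqref{eq:harmonic} and the definition of a good path give
\[
\varphi_{v-1}(x)=\E_x\Big[\frac m{\bar R_v(y^L)}\,h_{v,L}(y^L)\Big]
\le4\kappa B .
\]

Every $h_{v,\ell}$ vanishes where $R_v=0$. For $\ell=L$ this is because such
paths are not good, and for $\ell<L$ it is because $G_v=0$. Hence
\eqref{eq:first} and \eqref{eq:double} give
\begin{equation}\label{eq:mass}
\mu_{v-1}(\varphi_{v-1})=\Pi_{v,1}(h_{v,0})=\dots=\Pi_{v,m}(h_{v,L})
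=\mu_v(\varphi_v)-\Pi_{v,m}\big(\psi_v\1_{\{\text{not good}\}}\big).
\end{equation}
By downward induction, $\mu_v(\varphi_v)\le\pi(f)\le1$ for all $v$. Therefore
\[
\mu_{v,j}(P_v\varphi_v)\le\frac{\mu_v(P_v\varphi_v)}{a_{v,j}}
\le\frac1{\mu^\star}.
\]
In the restricted setting a stationary path almost surely stays in one cell. So
\eqref{eq:mass} remains true when every function in it is multiplied by the
indicator that its argument lies in $A_j$. The same induction gives
$\mu_v(\varphi_v\1_{A_j})\le\pi(A_j)$, and so
$\mu_{v,j}(P_v\varphi_v)=\mu_{v,j}(\varphi_v)\le\pi(A_j)/\mu_v(A_j)$.

In both settings, then, $\mu_{v,j}(P_v\varphi_v)\le\kappa$, and
Lemma~\ref{lem:bad} applies at every level. Since $\psi_v\le4\kappa B$, the
last term of \eqref{eq:mass} is at most $4\kappa B\zeta=\epsilon^2/(48V)$.
Summing over $v$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

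Let $0\le f\le1$. We apply Lemma~\ref{lem:prop} to the steps of
Section~\ref{sec:measures}. The function attached to $\nu_{v,\ell}$ is
$h_{v,\ell}$, the function attached to $\nu_{V+1,0}$ is $h_{V+1,0}=f$, and the
value at the dummy state is $\mu_0(\varphi_0)$. For each step we must give a
variable $U$, between zero and the integral of the new function against
$\Theta$, whose conditional mean is the old function evaluated at the parent.
We must also give a constant $c$ with
$\E[U^2\mid\text{parent}]\le c\,\E[U\mid\text{parent}]$. The bounds below come
from Lemma~\ref{lem:back}.

In step (I) take $U=\varphi_0(x)\le4\kappa B$. Then $c/n=4\kappa B/N$.

In step (D) take $U=G_v(y,y')h_{v,\ell}(y')\le4\kappa m/2^{\ell-1}$. Since
$n=N/2^{\ell-1}$, we get $c/n=4\kappa m/N$.

In step (M) we have $\Theta(h_{v+1,0})=m^{-1}\sum_i\varphi_v(x_i)$. Take
$U=\Theta(h_{v+1,0})\1_{\{y\text{ good}\}}$, whose conditional mean is
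$h_{v,L}(y)$. The $x_i$ are independent given $y$, so for a good path $y$,
\[
\E[U^2\mid y]\le\psi_v(y)^2+\frac1{m^2}\sum_{i=1}^mP_v(\varphi_v^2)(y_i)
\le4\kappa\Big(1+\frac Bm\Big)h_{v,L}(y).
\]
For other paths $U=0$. Since $n=N/m$, we get $c/n=4\kappa(m+B)/N$.

Adding over all steps gives
\[
\sum\frac cn\le\frac{4\kappa V}N\big((L+1)m+2B\big)\le\frac{\epsilon^2}{32}.
\]
The last inequality uses $2B=8/\delta\le m$ under conditions 1 and 2, and
$1+2B\le3/\delta$ when $m=1$. Write $\nu=\nu_{V+1,0}$. By
Lemma~\ref{lem:double}, all the measures have expected mass at most one and
$\E\nu(f)\le\pi(f)$. Lemmas~\ref{lem:prop} and~\ref{lem:back} now give
\begin{equation}\label{eq:unnorm}
\E\min\big\{1,(\nu(f)-\pi(f))^2\big\}
\le\frac{2\epsilon^2}{32}+\frac{3\epsilon^2}{48}=\frac{\epsilon^2}8 .
\end{equation}
The choice $f=1$ is the claim about $\hat Z$.

We have $\nu(f)=\hat f\,\nu(1)$ and $\nu(1-f)=(1-\hat f)\,\nu(1)$, also after
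an early stop. It follows that
\[
\hat f-\pi(f)=(1-\hat f)\big(\nu(f)-\pi(f)\big)
-\hat f\big(\nu(1-f)-\pi(1-f)\big).
\]
This holds for any value $\hat f\in[0,1]$ assigned after an early stop. So
$|\hat f-\pi(f)|$ is at most the larger of the absolute values of the two
differences on the right, and it is also at most one. Applying
\eqref{eq:unnorm} to $f$ and to $1-f$ gives
$\E(\hat f-\pi(f))^2\le\epsilon^2/4$. For a general $|f|\le1$ we apply this to
$(1+f)/2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We hide a few heavy modes among many light ones, and spread the evidence that a
mode is heavy over $V/2$ levels. Spreading a perturbation over many
temperatures is also the idea of Kolmogorov's lower bound for partition
functions \cite{kolmogorov}. The estimate of the Bayes risk is a variant of
Assouad's lemma \cite{assouad}.

\emph{The family.} Put
\[
\theta=\frac{2\log\kappa}V\le\log2,\qquad
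p=\Big\lfloor\frac{\kappa}{60000\,\epsilon^2}\Big\rfloor,\qquad
M=\frac p\kappa\ge1 .
\]
Let $\X=\{0,\dots,p\}\times\{0,\dots,V\}$, with cells
$A_j=\{j\}\times\{0,\dots,V\}$ for $j=0,\dots,p$. Let
$q_v(j,k)=\1_{\{k\ge v\}}$ and $f=\1_{A_0}$. The problems are indexed by
$\omega\in\{0,1\}^p$, and we put $\omega_0=0$.

The measure $\rho=\mu_0$ is the law of the following pair $(j,k)$. The index
$j$ is $0$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,p\}$.
Given $j$, we perform $V$ independent trials. Trial $u$ succeeds with
probability $\delta$ if $u\le V/2$, and with probability
$\delta e^{\theta\omega_j}\le1/2$ if $u>V/2$. Then $k$ is the number of
successes before the first failure, with $k=V$ if none fails. The kernels are
\[
K_v(x,\cdot)=(1-\lambda)\iota_x+\lambda\,\mu_{v|A_j},\qquad x\in A_j .
\]
They are reversible and satisfy \eqref{eq:poincare} with equality.

Every trial succeeds with probability at least $\delta$. Hence
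$z_v\ge\delta z_{v-1}$, which gives $\mu_v\le\mu_{v-1}/\delta$. Also
\[
\mu_v(A_j)=\mu_0(A_j)\,\frac{e^{\theta\omega_j(v-V/2)_+}}{\delta^{-v}z_v},
\]
and $\delta^{-v}z_v$ is nondecreasing in $v$. Therefore
$\pi(A_j)/\mu_v(A_j)\le e^{\theta V/2}=\kappa$. This proves the first claim.
With $T=\sum_j\omega_j$, the same formula gives
\[
\pi(f)=F(T),\qquad F(s)=\frac1{2+(\kappa-1)s/p}.
\]

\emph{Information in one call.} Bounding relative entropy by the
$\chi^2$-divergence, we find
\[
D:=\KL\big(\mathrm{Ber}(\delta)\,\|\,\mathrm{Ber}(\delta e^\theta)\big)
\le\frac{\delta(e^\theta-1)^2}{e^\theta(1-\delta e^\theta)}
\le4\delta(\cosh\theta-1)\le3\delta\theta^2 .
\]
Under $\mu_{v|A_j}$ with $\omega_j=0$, trial $u>v$ is reached with probability
$\delta^{u-1-v}$. By the chain rule, the relative entropy between the versions
of $\mu_{v|A_j}$ with $\omega_j=0$ and with $\omega_j=1$ is
\[
D\sum_{u=\max\{v,V/2\}+1}^V\delta^{u-1-v}\le4\delta\theta^2 .
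\]
For $v=0$ it is at most $4\delta\theta^2\delta^{V/2}\le4\lambda\delta\theta^2$.
For a transition of $K_v$ in $A_j$, convexity supplies a factor $\lambda$.

The cell in which an answer lies carries no information about $\omega$, and an
answer in $A_j$ depends on $\omega$ only through $\omega_j$. Thus each call
answered in $A_j$ contributes at most $J=4\lambda\delta\theta^2$ to the
relative entropy between $\omega_j=0$ and $\omega_j=1$, and other calls
contribute nothing.

\emph{The posterior variance.} Let the $\omega_j$ be independent, with
$\Prob(\omega_j=1)=1/\kappa$. Let $\mathcal T$ be the transcript of the
algorithm, including its own random choices. Let $n_j$ be the number of answers
in $A_j$, and let $Q_{j,b}$ be the law of $\mathcal T$ given $\omega_j=b$. By
the chain rule and convexity,
\[
\KL(Q_{j,0}\,\|\,Q_{j,1})\le J\,\E[n_j\mid\omega_j=0]\le2J\,\E n_j .
\]
The inequalities of Pinsker and Cauchy--Schwarz give
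$\sum_{j=1}^p\|Q_{j,0}-Q_{j,1}\|_{\rm TV}\le\sqrt{pJn}$. With $s=1/\kappa\le1/2$,
\[
\E\Var(\omega_j\mid\mathcal T)
=s(1-s)\int\frac{dQ_{j,0}\,dQ_{j,1}}{(1-s)\,dQ_{j,0}+s\,dQ_{j,1}}
\ge\frac{1-\|Q_{j,0}-Q_{j,1}\|_{\rm TV}}{2\kappa},
\]
because the denominator is at most the larger of the two densities. The
likelihood of $\mathcal T$ factorizes over $j$, so the $\omega_j$ are
independent given $\mathcal T$. If $n\le p/(4J)$, it follows that
\begin{equation}\label{eq:post}
\E\Var(T\mid\mathcal T)\ge\frac{p-\sqrt{pJn}}{2\kappa}\ge\frac M4 .
\end{equation}

\emph{Conclusion.} On $[0,4M]$ the function $F$ is decreasing, with
$|F'|\ge1/(72M)$. Project the algorithm's estimate $\hat F$ onto the interval
$F([0,4M])$, and let $\hat T$ be the preimage of the result under $F$. Then
\[
|\hat T-T|\le72M\,|\hat F-F(T)|+(T-4M)_+ .
\]
Now $(T-4M)_+\le(T-M)^2/(12M)$. As $T$ is binomial with mean $M\ge1$, we have
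$\E(T-M)^4\le3M^2+M\le4M^2$, and so $\E(T-4M)_+^2\le1/36$. Using
$M\epsilon^2\le1/60000$ we obtain
\[
\E(\hat T-T)^2\le10368\,M^2\epsilon^2+\frac1{18}<\frac M4 .
\]
This contradicts \eqref{eq:post}. Hence
$n>p/(4J)=pV^2/(64\,\delta\lambda\log^2\kappa)$. The theorem follows because
$p\ge\kappa/(120000\,\epsilon^2)$. \qed

\section{Applications}\label{sec:apps}

We return to the two examples of \cite{ms}. Since only overlap is needed, the
number of temperatures can be taken of order $\sqrt d$ instead of $d$, up to
logarithms. Schedules of this length are familiar from annealing under global
mixing \cite{kalai,svv}, and we borrow their constructions.

\subsection{Mixtures of Log-Concave Distributions}

Let $\A$ be a partition of $\mathbb R^d$ into convex sets, and let
$\pi\propto e^{-H}$ with $H$ convex on each cell. Take
$\mu_v\propto\pi^{\beta_v}$, where $\beta_0>0$ and
$\beta_v=\min\{1,(1+d^{-1/2})\beta_{v-1}\}$. Then
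$V=\mathcal O(1+\sqrt d\log(1/\beta_0))$.

Put $Z_j(\beta)=\int_{A_j}e^{-\beta H}dx$. The function $\beta^dZ_j(\beta)$ is
log-concave \cite{kalai}. Indeed, it is the integral over $x\in\beta A_j$ of
the jointly log-concave function $e^{-\beta H(x/\beta)}$, so Pr\'ekopa's
theorem applies. For adjacent temperatures $\beta<\beta'$ it follows that
\[
\Big(\int\sqrt{\mu_{v-1|A_j}\,\mu_{v|A_j}}\,dx\Big)^2
=\frac{Z_j\big((\beta+\beta')/2\big)^2}{Z_j(\beta)Z_j(\beta')}
\ge\Big(\frac{4\beta\beta'}{(\beta+\beta')^2}\Big)^d
\ge\Big(1-\frac1{4d}\Big)^d\ge\frac34 .
\]
The squared total variation distance is at most one minus the left side, so the
two conditional laws are within $1/2$ of each other. Hence
Assumption~\ref{a:overlap} holds with $\delta=\gamma(\A)/2$. With restricted
kernels whose warm mixing times are at most $\tau$, Theorem~\ref{thm:main}
gives the cost
\[
\Ot\left(\frac{d\,\tau\,(1+\log(1/\beta_0))^2}{\gamma(\A)^2\,\epsilon^2}\right).
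\]
For the symmetric Gaussian mixture of \cite[Section 5.2]{ms} we have
$\gamma(\A)=1$ and $\beta_0=1/d$. The cost is $\Ot(d\,\tau/\epsilon^2)$,
whereas \eqref{eq:ms} with the schedule used there is
$\Ot(d^3\tau/\epsilon^2)$.

\subsection{Mean Field Ising Model}

Let $d$ be odd and $\alpha>0$. On $\{-1,1\}^d$ let $\mu_v\propto e^{\beta_vH}$,
where $H(x)=\alpha(\sum_ix_i)^2/(2d)$ takes values in $[0,\alpha d/2]$. The two
modes are given by the sign of $\sum_ix_i$. Let $K_v$ be the unrestricted
single-site Metropolis kernel. Let $\lambda\le1$ be a lower bound, over
$\beta\in[0,1]$, for the spectral gaps of its two restrictions (see \cite{mz}).

The mean $u(\beta)$ of $H$ at inverse temperature $\beta$ is nondecreasing, and
is computed by a sum over the $d+1$ magnetizations. Take
$V=\lceil\sqrt{\alpha d}\rceil$. Choose $0=\beta_0<\dots<\beta_V=1$ so that
$\beta+2u(\beta)/(\alpha d)$ has equal increments, each of which is then at
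most $2/V$. By the inequality of arithmetic and geometric means,
\[
\KL(\mu_v\|\mu_{v-1})+\KL(\mu_{v-1}\|\mu_v)
=(\beta_v-\beta_{v-1})\big(u(\beta_v)-u(\beta_{v-1})\big)
\le\frac{\alpha d}{2V^2}\le\frac12 .
\]
By Pinsker's inequality and spin-flip symmetry we may take $\delta=1/2$ and
$\kappa=2$. For fixed $\alpha$ the cost is $\Ot(d/(\lambda\epsilon^2))$,
compared with $\Ot(d^3/(\lambda\epsilon^2))$ in \cite{ms}.

\section{Comparing SMC and Tempered MCMC}\label{sec:compare}

Fix a partition $\A$ and reversible kernels $K_v$ whose restrictions to the
cells have spectral gaps at least $\lambda$, where $\lambda\le1$. The
conditions of \cite{wsh} for rapid mixing of PT and ST require fast mixing at
level $0$, together with lower bounds on $\lambda$, $\delta(\A)$ and
$\gamma(\A)$. The corresponding SMC bound in \cite[Section 6]{ms} needs $ZW$ in
place of $1/\delta(\A)$. The next proposition shows that ordinary resampling
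has no bound in terms of the tempering parameters alone.

\begin{proposition}\label{prop:fail}
For every $d\ge2$ there is a tempered problem with $V=1$, two cells of mass
$1/2$ at both levels, $\lambda=\gamma(\A)=1$ and $\delta(\A)\ge1/32$, with the
following property. For $f=\1_{A_1}$, $m=1$, any $t$ and any $N\le2^d/10$,
\[
\Prob\big(|\hat f-\pi(f)|\ge1/4\big)\ge1/3 .
\]
\end{proposition}

\begin{proof}
Let $A_1=\{1\}$, $A_2=\{2,3\}$ and $s=2^{-d}$. Take the probability vectors
\[
\mu_0=\big(\tfrac12,\ \tfrac12-s,\ s\big),\qquad
\mu_1=\big(\tfrac12,\ \tfrac1{64},\ \tfrac{31}{64}\big),
\]
and let $K_1(x,\cdot)=\mu_{1|A_j}$ for $x\in A_j$. This is a tempered pair with
$\beta_0=1/2$, for the density $(\mu_1/\mu_0)^2$ relative to the measure
$\mu_0^2/\mu_1$. The stated values of the parameters are immediate.

With probability at least $9/10$, no initial particle is at $3$. Given this, at
least half of the particles are at $1$ with probability at least $1/2$. Since
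$w_1(2)\le w_1(1)/16$, each resampled particle then lies in $A_2$ with
probability at most $1/17$. Mutation does not change the cell. By Markov's
inequality, $\hat f\ge3/4$ with conditional probability at least $13/17$.
Finally $\pi(f)=1/2$ and $\frac9{10}\cdot\frac12\cdot\frac{13}{17}>\frac13$.
\end{proof}

With path doubling, the same problems are solved at a cost that does not depend
on $d$. More generally, Theorem~\ref{thm:main} and \eqref{eq:persist} give the
following.

\begin{corollary}\label{cor:wsh}
Let $|f|\le1$ and $\pi^\star=\min_j\pi(A_j)$. The sampler of
Section~\ref{sec:smc} attains mean squared error $\epsilon^2$ with
\[
\Ot\left(\frac{V^2}{\gamma(\A)\,\delta(\A)\,\lambda\,\epsilon^2}\right)
\]
transitions of the restricted kernels. With the unrestricted kernels the same
bound holds with $\gamma(\A)$ replaced by $\gamma(\A)\pi^\star$.
\end{corollary}

Thus, once $\mu_0$ can be sampled, the conditions of \cite{wsh} give a
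polynomial time SMC estimator with no further assumption on the density ratios.
This is the implication sought in \cite[Section 6]{ms}, and by
Proposition~\ref{prop:fail} it cannot be had without changing the algorithm.
The first bound in Corollary~\ref{cor:wsh} involves neither $\pi^\star$ nor the
number of cells $p$. By contrast, the bound of \cite[Theorem 3.1]{wsh} on the
relaxation time of PT contains $\gamma(\A)$ to a power that grows linearly with
$p$.

\section{Conclusion}\label{sec:conclusion}

In the restricted setting, and over the range of parameters in
Theorem~\ref{thm:lower}, the number of oracle calls needed to estimate a
bounded expectation is $\kappa V^2/(\delta\lambda\epsilon^2)$ up to logarithmic
factors. The answer is the same whether $\delta$ denotes the overlap or the
reciprocal of a bound on the density ratios. One forward pass of SMC with path
doubling attains it.

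Several questions remain. We do not know whether the logarithmic factors can be
removed. For kernels that cross between modes our bound uses $1/\mu^\star$, and
it would be useful to replace this by a quantity closer to the persistence, as
suggested in \cite{lsg}. Corollary~\ref{cor:wsh} concerns the sufficient
conditions of \cite{wsh}, and does not show that SMC is efficient whenever
tempering is, or conversely. Finally, doubling does not help when $\kappa$ is
exponentially large. In that case a different sequence of distributions is
needed.

\begin{thebibliography}{99}

\bibitem{assouad} Assouad, P. (1983). Deux remarques sur l'estimation.
\emph{C. R. Acad. Sci. Paris S\'er. I} 296, 1021--1024.

\bibitem{bennett} Bennett, C. H. (1976). Efficient estimation of free energy
differences from Monte Carlo data. \emph{J. Comput. Phys.} 22, 245--268.

\bibitem{chopin} Chopin, N. (2002). A sequential particle filter method for
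static models. \emph{Biometrika} 89, 539--551.

\bibitem{dau} Dau, H.-D. and Chopin, N. (2022). Waste-free sequential Monte
Carlo. \emph{J. R. Stat. Soc. B} 84, 114--148.

\bibitem{delmoral} Del Moral, P. (2004). \emph{Feynman--Kac Formulae}.
Springer.

\bibitem{ddj} Del Moral, P., Doucet, A. and Jasra, A. (2006). Sequential Monte
Carlo samplers. \emph{J. R. Stat. Soc. B} 68, 411--436.

\bibitem{geyer} Geyer, C. J. (1991). Markov chain Monte Carlo maximum
likelihood. \emph{Proc. 23rd Symposium on the Interface}, 156--163.

\bibitem{his} Han, R., Iyer, G. and Slep\v{c}ev, D. (2025). Time-complexity of
sampling from a multimodal distribution using sequential Monte Carlo.
arXiv:2508.02763.

\bibitem{nuts} Hoffman, M. D. and Gelman, A. (2014). The No-U-Turn sampler.
\emph{J. Mach. Learn. Res.} 15, 1593--1623.

\bibitem{kalai} Kalai, A. T. and Vempala, S. (2006). Simulated annealing for
convex optimization. \emph{Math. Oper. Res.} 31, 253--266.

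\bibitem{kolmogorov} Kolmogorov, V. (2018). A faster approximation algorithm
for the Gibbs partition function. \emph{Proc. COLT}. arXiv:1608.04223.

\bibitem{lcv} Le Fay, Y., Chopin, N. and Vihola, M. (2026). On the complexity
of standard and waste-free SMC samplers. arXiv:2604.03352.

\bibitem{lsg} Lee, H. and Santana-Gijzen, M. (2024). Convergence bounds for
sequential Monte Carlo on multimodal distributions using soft decomposition.
arXiv:2405.19553.

\bibitem{leon} Le\'on, C. A. and Perron, F. (2004). Optimal Hoeffding bounds
for discrete reversible Markov chains. \emph{Ann. Appl. Probab.} 14, 958--970.

\bibitem{lezaud} Lezaud, P. (1998). Chernoff-type bound for finite Markov
chains. \emph{Ann. Appl. Probab.} 8, 849--867.

\bibitem{mz} Madras, N. and Zheng, Z. (2003). On the swapping algorithm.
\emph{Random Structures Algorithms} 22, 66--97.

\bibitem{marinari} Marinari, E. and Parisi, G. (1992). Simulated tempering: a
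new Monte Carlo scheme. \emph{Europhys. Lett.} 19, 451--458.

\bibitem{mms} Marion, J., Mathews, J. and Schmidler, S. C. (2025). Finite
sample bounds for sequential Monte Carlo and adaptive path selection using the
$L_2$ norm. arXiv:1807.01346.

\bibitem{ms} Mathews, J. and Schmidler, S. C. (2024). Finite sample complexity
of sequential Monte Carlo estimators on multimodal target distributions.
\emph{Ann. Appl. Probab.} 34. Numbering follows arXiv:2208.06672.

\bibitem{slice} Neal, R. M. (2003). Slice sampling. \emph{Ann. Statist.} 31,
705--767.

\bibitem{lis} Neal, R. M. (2005). Estimating ratios of normalizing constants
using linked importance sampling. arXiv:math/0511216.

\bibitem{paulin} Paulin, D., Jasra, A. and Thiery, A. (2019). Error bounds for
sequential Monte Carlo samplers for multimodal distributions. \emph{Bernoulli}
25, 310--340.

\bibitem{schweizer} Schweizer, N. (2012). Non-asymptotic error bounds for
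sequential MCMC methods in multimodal settings. arXiv:1205.6733.

\bibitem{svv} \v{S}tefankovi\v{c}, D., Vempala, S. and Vigoda, E. (2009).
Adaptive simulated annealing: a near-optimal connection between sampling and
counting. \emph{J. ACM} 56, article 18.

\bibitem{veach} Veach, E. and Guibas, L. J. (1995). Optimally combining
sampling techniques for Monte Carlo rendering. \emph{Proc. SIGGRAPH}, 419--428.

\bibitem{wsh} Woodard, D. B., Schmidler, S. C. and Huber, M. (2009). Conditions
for rapid mixing of parallel and simulated tempering on multimodal
distributions. \emph{Ann. Appl. Probab.} 19, 617--640.

\end{thebibliography}

\appendix
\section{Appendix}

In the first two lemmas, $(Y_i)$ is a stationary chain with kernel $P$ and
marginal law $\mu$. The function $g$ takes values in $[0,1]$, $b\in(0,1]$, and
$\bar g=m^{-1}\sum_{i=1}^mg(Y_i)$. The first lemma uses the tilted operator
method of \cite{lezaud,leon}, applied to one mode at a time.

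\begin{lemma}\label{lem:chernoff}
Let $\mu=\sum_ja_j\mu_j$, and let $P$ be reversible and satisfy
\eqref{eq:poincare} for this mixture.
\begin{enumerate}
\item If $\mu_j(g)\le b$ for all $j$, then
$\Prob(\bar g>4b)\le e^{-\lambda mb}$.
\item If $\mu_j(g)\ge b$ for all $j$, then
$\Prob(\bar g<b/4)\le e^{-\lambda mb/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u:\X\to[1/2,2]$ satisfy $\mu_j(u)\le1$ for all $j$, and put
$D=(1-\lambda+\lambda/u)^{-1}$. For $k\in L^2(\mu)$, the Cauchy--Schwarz
inequality gives $\mu_j(k)^2\le\mu_j(k^2/u)$. By \eqref{eq:poincare},
\[
\langle k,Pk\rangle
\le\sum_ja_j\big[(1-\lambda)\mu_j(k^2)+\lambda\,\mu_j(k)^2\big]
\le\mu(k^2/D).
\]
Thus the self-adjoint operator $S=D^{1/2}PD^{1/2}$ satisfies
$\langle k,Sk\rangle\le\|k\|^2$. It preserves nonnegativity, so
$|\langle k,Sk\rangle|\le\langle|k|,S|k|\rangle\le\|k\|^2$, and therefore
$\|S\|\le1$. Hence
\[
\E\prod_{i=1}^mD(Y_i)=\langle D^{1/2},S^{m-1}D^{1/2}\rangle
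\le\mu(D)\le\mu(1-\lambda+\lambda u)\le1 ,
\]
where we bounded a harmonic mean by an arithmetic mean. Since
$\log D\ge\lambda(1-1/u)$, we conclude that
\begin{equation}\label{eq:mgf}
\E\exp\Big(\lambda\sum_{i=1}^m\big(1-1/u(Y_i)\big)\Big)\le1 .
\end{equation}
For the first claim take $u=(1+g)/(1+b)$, so that
$1-1/u=(g-b)/(1+g)\ge g/2-b$. For the second take $u=(2-g)/(2-b)$, so that
$1-1/u=(b-g)/(2-g)\ge b/2-g$. In each case apply Markov's inequality to
\eqref{eq:mgf}.
\end{proof}

\begin{lemma}\label{lem:warm}
Suppose that $\|\xi P-\mu\|_{\rm TV}\le\eta$ for every probability measure
$\xi\le2\mu$. Then $\mu(|Pg-\mu(g)|)\le2\eta$. If also $\mu(g)\ge b$, then
\[
\Prob(\bar g<b/4)\le e^{-mb/4}+10\eta/b .
\]
\end{lemma}

\begin{proof}
Let $C=\{Pg>\mu(g)\}$, and let $\xi$ have density $\1_C+1-\mu(C)\le2$ relative
to $\mu$. Since $Pg-\mu(g)$ has mean zero,
\[
\tfrac12\,\mu(|Pg-\mu(g)|)=\mu\big(\1_C(Pg-\mu(g))\big)=\xi P(g)-\mu(g)\le\eta .
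\]
By Markov's inequality, outside an event of probability $10\eta/b$ the average
of $|Pg(Y_{i-1})-\mu(g)|$ over $i=1,\dots,m$ is at most $b/5$. The average of
$Pg(Y_{i-1})$ is then at least $4b/5$.

Put $c=1-e^{-1}$. From $e^{-g}\le1-cg$ we get $P(e^{-g})\le e^{-cPg}$, and
successive conditioning gives
\[
\E\exp\Big(\sum_{i=1}^m\big(c\,Pg(Y_{i-1})-g(Y_i)\big)\Big)\le1 .
\]
If the average of $Pg(Y_{i-1})$ is at least $4b/5$ and $\bar g<b/4$, then the
exponent is at least $mb(4c/5-1/4)\ge mb/4$. Markov's inequality completes the
proof.
\end{proof}

The last lemma controls the accumulation of resampling errors. The total masses
enter it only through their means.

\begin{lemma}\label{lem:prop}
Let $\nu^0$ be a unit point mass. Let $\nu^1,\dots,\nu^S$ be obtained from it
by successive steps of the form \eqref{eq:step} with $n_1,\dots,n_S$ parents,
where the zero measure is mapped to zero. Let $h^0,\dots,h^S$ be nonnegative
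functions. Suppose that in step $s$ each parent $\xi$ produces, together with
$\Theta$, a variable $U$ such that
\[
0\le U\le\Theta(h^s),\qquad\E[U\mid\xi]=h^{s-1}(\xi),\qquad
\E[U^2\mid\xi]\le c_s\,h^{s-1}(\xi).
\]
Suppose also that $\E\nu^s(1)\le1$ for all $s$, and that
$\E\nu^S(h^S)\le a\le1$. Then
\[
\E\min\big\{1,(\nu^S(h^S)-a)^2\big\}
\le2\sum_{s=1}^S\frac{c_s}{n_s}+3\big(a-\nu^0(h^0)\big).
\]
\end{lemma}

\begin{proof}
Put $Y_s=\nu^s(h^s)$ and $Y_s'=\nu^{s-1}(1)\,n_s^{-1}\sum_iU^i$, so that
$0\le Y_s'\le Y_s$. Let $\mathcal F_{s-1}$ be the history before step $s$.
Given $\mathcal F_{s-1}$, the $U^i$ are independent and identically
distributed. Therefore
\begin{equation}\label{eq:condvar}
\E[Y_s'\mid\mathcal F_{s-1}]=Y_{s-1},\qquad
\Var(Y_s'\mid\mathcal F_{s-1})\le\frac{c_s}{n_s}\,\nu^{s-1}(1)\,Y_{s-1}.
\end{equation}
In particular $Y_0\le\E Y_1\le\dots\le\E Y_S\le a$.

Define $\Phi$ on $[0,\infty)$ by $\Phi(y)=(y-a)^2$ for $y\le a+1$ and
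$\Phi(y)=2(y-a)-1$ for $y>a+1$. Then $\Phi$ is continuously differentiable,
$\Phi'\le2$, and $\Phi(y)\ge\min\{1,(y-a)^2\}$. We claim that for $y>0$ and
$y'\ge0$,
\begin{equation}\label{eq:taylor}
\Phi(y')-\Phi(y)-\Phi'(y)(y'-y)\le\frac{2(y'-y)^2}y .
\end{equation}
If $y\le a+1$, the left side is at most $(y'-y)^2$ because $\Phi'$ is
$2$-Lipschitz, and $y\le2$. If $y>a+1$, the left side equals $(a+1-y')_+^2$.
Since $y'\ge0$, this is at most $((a+1)/y)^2(y-y')^2\le2(y-y')^2/y$. This
proves the claim.

Combining \eqref{eq:condvar} and \eqref{eq:taylor} gives
\[
\E[\Phi(Y_s')\mid\mathcal F_{s-1}]
\le\Phi(Y_{s-1})+\frac{2c_s}{n_s}\,\nu^{s-1}(1).
\]
This also holds when $Y_{s-1}=0$, since then $Y_s'=0$. We also have
$\Phi(Y_s)\le\Phi(Y_s')+2(Y_s-Y_s')$. Taking expectations,
\[
\E\Phi(Y_s)\le\E\Phi(Y_{s-1})+\frac{2c_s}{n_s}+2(\E Y_s-\E Y_{s-1}).
\]
Sum over $s$, and use $\E Y_S\le a$ and $\Phi(Y_0)=(a-Y_0)^2\le a-Y_0$.
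\end{proof}

\end{document}
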